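# A Classification of General Bindings by Groups of Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nominal Isabelle has three modes for binding several variables at once: list, set and set+. We ask what else a binder can be, and answer the question for all term formers that satisfy five axioms. A term former is a functor on nominal sets, over one sort of atoms, that acts on finitely supported maps, has no atoms of its own, respects freshness, is finitary and countable, and preserves surjections and weak pullbacks. We prove that these functors are exactly the countable sums of *templates* modulo groups of symmetries. A template is a compact space of argument positions together with a countable set of scoped names. The templates and their closed groups are unique, and every natural operation only rearranges arguments and renames names. In particular, a binding mode that satisfies the corresponding axioms is a family of closed permutation groups. Exactly five such modes on repetition-free lists ignore vacuous binders. We also determine which term formers embed naturally into syntax with single binders, and we give a list-mode specification that is not naturally isomorphic to any type in the core of Cαml.

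## 1. Introduction

Urban and Kaliszyk [19] extended Nominal Isabelle with term-constructors that bind many atoms in one step. They observed that such a constructor has no single obvious notion of alpha-equivalence. Take distinct atoms $a$ and $b$, and consider the pairs

$$[a,b].(a,b)\ \text{ and }\ [a,b].(b,a),\qquad\qquad [a].a\ \text{ and }\ [a,b].a .$$

For the pattern of a `let`, neither pair should be identified. If the order of the binders is irrelevant, the first pair should be. For type-schemes, both should be. This led them to three definitions, the modes *list*, *set* and *set+*. They left open which other modes there are, and how binders combine with nested types such as finite sets.

Later frameworks accept far more binders. The most general one known to us is due to Blanchette, Gheri, Popescu and Traytel [2]. In these frameworks one first says which atoms are bound, and then defines alpha-equivalence by renaming them. This does not tell us whether the recipe misses something, or when two specifications describe the same binder. The mode set+ suggests that something may be missing, since it identifies binders of different sizes.

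We proceed in the opposite direction. We start from laws that a type of alpha-equated terms should satisfy, and derive what its alpha-equivalence must be.

To see the form of the answer, replace the bound atoms of a body by *names* from a fixed set $\Omega$, and let a group $G$ permute the names. With $n$ names and the trivial group we obtain the list mode. With $n$ names and the symmetric group we obtain the set mode. With

$$\Omega=\mathbb N,\qquad G=\mathrm{Sym}(\mathbb N)$$

we obtain set+: infinitely many names are always unused, so one more makes no difference.

The same device works for arguments. A multiset of size $n$ is a function on $n$ positions, taken modulo all permutations of the positions. A non-empty finite *set* is a locally constant function on the Cantor space, taken modulo all homeomorphisms. Every element occupies infinitely many positions, so repeating it makes no difference. Our main theorem says that these two devices together account for every term former that satisfies the laws.

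**Contributions:** We give five axioms for term formers, none of which mentions bound variables (Definition 4.1). They restrict us to finitary, countable constructs that have a map function and satisfy the nominal analogue of the main condition of Isabelle's datatype package [18]. We prove a representation theorem for these term formers, with complete invariants and a description of all natural operations (Theorem 4.3). We deduce that, under the corresponding axioms for modes, the first three conditions in the definitions of [19] are forced, and the fourth is always given by a permutation group (Theorem 6.2). We list all such modes on finite sets, and all that ignore vacuous binders on repetition-free lists. Finally, reading "translation" as "natural transformation", we settle two informal claims of [19]. The set modes cannot be represented by single binders, even with a well-formedness predicate (Theorem 7.1). The suggested inter-translation with Cαml does not hold up to isomorphism (Theorem 7.2).

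## 2. A Short Review of Nominal Sets

We fix a countably infinite set $\mathbb A$ of atoms, all of one sort. The facts about nominal sets that we use can be found in [14].

A *nominal set* is a set with an action $\pi\cdot x$ of the finite permutations of $\mathbb A$, in which every element has a finite support. We write $\mathrm{supp}\,x$ for the least support. A set $S$ of atoms and an element $x$ are *fresh* for each other if $S\cap\mathrm{supp}\,x=\varnothing$. An element is *closed* if its support is empty. By a **map** we always mean a finitely supported function. A closed map is called *equivariant*.

A term former may have several arguments. We fix their number, and regard a tuple of nominal sets as one nominal set whose elements carry a *sort*. Maps between such sets preserve sorts, and products are formed sort by sort. When $1$, $2$ or $\mathbb A$ is used as an argument, we mean one copy in each sort.

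### Frames

For a finite set $E$, let $\mathbb A^{(E)}$ be the nominal set of injections $E\to\mathbb A$. A *frame* is a nominal set isomorphic to a finite sum of such sets, each summand having one sort. Equivalently, it has finitely many orbits, and a permutation that fixes an element fixes its support pointwise. We need the following facts.

- Products and equivariant subsets of frames are frames.
- Every nominal set with finitely many orbits is an equivariant image of a frame.
- An equivariant map $\mathbb A^{(E)}\to\mathbb A^{(E')}$ is precomposition with an injection $E'\to E$.

In particular there are countably many frames up to isomorphism, and finitely many equivariant maps between any two.

### Bodies with names

Let $\Omega$ be a set of *names*, disjoint from $\mathbb A$. For $x\in X$ and a finite injective partial function $e$ from atoms to names, we write $x[e]$ for "$x$ with each atom $a$ replaced by $e(a)$". Formally, we restrict $e$ to $\mathrm{supp}\,x$, and identify $(x,e)$ with $(\pi\cdot x,e\circ\pi^{-1})$ whenever $\pi$ fixes $\mathrm{supp}\,x-\mathrm{dom}\,e$ pointwise.

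The classes form a nominal set $X\langle\Omega\rangle$, with $\pi\cdot x[e]=(\pi\cdot x)[e\circ\pi^{-1}]$. The support of $x[e]$ is its set of *free atoms* $\mathrm{supp}\,x-\mathrm{dom}\,e$. We say that $x[e]$ *uses* the names in $e(\mathrm{supp}\,x)$. There are three basic operations.

- **Opening.** Let $o$ be an injection from a finite set of names, including those used by $\xi$, to atoms fresh for $\xi$. Then $\xi=x[o^{-1}]$ for exactly one $x$.
- **Mapping.** A map $f:X\to Y$ acts by $f(x[e])=(fx)[e]$, where $\mathrm{dom}\,e$ is chosen fresh for $f$.
- **Renaming.** An injection $j$ defined on the used names acts by $j(x[e])=x[j\circ e]$.

Mapping is functorial, introduces no names and commutes with renaming. Mapping the function $x\mapsto\pi\cdot x$ is the action of $\pi$. By opening two elements with the same $o$, one sees that $X\mapsto X\langle\Omega\rangle$ preserves products and pullbacks.

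If $\Omega$ has $n$ elements, then $X\langle\Omega\rangle$ is the $n$-fold iterate of the single abstraction of Gabbay and Pitts [10]. The elements of $\mathbb A^{(E)}\langle\Omega\rangle$ are the injections $E\to\mathbb A\cup\Omega$, and the closed ones are the injections $E\to\Omega$.

## 3. Templates

A template records where the arguments of a constructor sit and which names they can see.

**Definition 3.1 (Templates and Fillings).** A *template* $\mathcal A$ consists of

- a compact, metrisable, zero-dimensional space $K$ of *positions*, possibly empty, with a locally constant assignment of sorts, and
- a countable set $\Omega$ of names, each with a clopen subset of $K$ called its *scope*.

We write $\Omega_k$ for the set of names whose scope contains $k$. A *filling* of $\mathcal A$ in $X$ is a locally constant, sort-preserving function $\varphi:K\to X\langle\Omega\rangle$ such that $\varphi(k)$ uses only names from $\Omega_k$. The set of fillings is written $\mathcal AX$.

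Since $K$ is compact, a filling has finitely many values. Permutations and maps act on fillings pointwise, and we write $f\varphi$ for the result of mapping $f$. A template is *finite* if $K$ and all $\Omega_k$ are finite. In that case $\mathcal AX$ is a finite product of iterated single abstractions.

**Definition 3.2 (Morphisms and Symmetries).** Let $\mathcal A=(K,\Omega)$ and $\mathcal B=(K',\Omega')$. A *morphism* $\gamma:\mathcal A\to\mathcal B$ consists of a continuous, sort-preserving function $h:K'\to K$ and injections $j_k:\Omega_{h(k)}\to\Omega'_k$ for $k\in K'$. For each name $\omega$, the function $k\mapsto j_k(\omega)$ must be locally constant where it is defined. The morphism acts on fillings by

$$(\gamma\varphi)(k)=j_k\big(\varphi(h(k))\big).$$

Morphisms compose in the evident way. A *symmetry* of $\mathcal A$ is an invertible morphism $\mathcal A\to\mathcal A$. A group $G$ of symmetries is *closed* if it contains every symmetry $\gamma$ such that $\gamma\varphi\in G\varphi$ for all fillings $\varphi$.

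Morphisms commute with maps. For a group $G$ of symmetries we therefore obtain a functor $\mathcal A/G$, where $(\mathcal A/G)X$ is the set of $G$-orbits of fillings. Symmetries preserve the set of free atoms of a filling. Hence this set is the support of its orbit.

Here are some examples, in which the $x_i$ are distinct.

| Construct | Positions | Names and scopes | Group |
|---|---|---|---|
| list mode, $n$ atoms | one | $n$ names | trivial |
| set mode, $n$ atoms | one | $n$ names | $S_n$ |
| set+ mode | one | $\mathbb N$ | $\mathrm{Sym}(\mathbb N)$ |
| `let` $x_1=t_1,\dots,x_n=t_n$ `in` $s$ | $1,\dots,n,s$ | $n$ names with scope $\{s\}$ | trivial |
| the same, unordered | $1,\dots,n,s$ | $n$ names with scope $\{s\}$ | $S_n$, on positions and names together |
| unordered `letrec` | $1,\dots,n,s$ | $n$ names with scope $K$ | $S_n$, as above |
| telescope $(x_1{:}t_1)\cdots(x_n{:}t_n).s$ | $1,\dots,n,s$ | name $i$ has scope $\{i{+}1,\dots,n,s\}$ | trivial |
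| non-empty finite sets | Cantor space | none | all symmetries |
| non-empty finite sets of set+-abstractions | Cantor space | $\mathbb N$, with scope $K$ | all symmetries |

The last two lines use the fact that all non-empty clopen subsets of the Cantor space are homeomorphic.

In the rest of this section we approximate templates by frames. A *chart* is a closed filling in a frame. Thus a chart gives for each position $k$ an orbit $\mathbb A^{(E)}$ of the frame, which we say it *meets*, and an injection $E\to\Omega_k$. A chart is *simple* if it takes exactly one value in each orbit.

A *sequence of charts* consists of charts $\varphi_n$ in frames $T_n$ and equivariant maps $p_n:T_{n+1}\to T_n$ with $p_n\varphi_{n+1}=\varphi_n$. It is *exhaustive* if every filling is of the form $f\varphi_n$ for some $n$ and some map $f$.

**Lemma 3.3.**

*(i) Let $c$ be a simple chart. Let $\chi$ be a filling that is constant on each fibre of $c$ and uses at each position only names that $c$ uses there. Then $\chi=fc$ for a map $f$, which can be chosen equivariant if $\chi$ is closed.*

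*(ii) Let $c$ be a chart, and let the finite set $N$ support the maps $f$ and $g$. Then $fc=gc$ if and only if $f$ and $g$ agree on all elements that are fresh for $N$ and lie in an orbit met by $c$.*

*(iii) Every template has an exhaustive sequence of simple charts.*

*Proof.* (i) Let $N$ be the set of free atoms of $\chi$. Open all values of $c$ and $\chi$ with one injection $o$ whose range avoids $N$. For each orbit we get an element $z$ of that orbit and a body $x$ with $\mathrm{supp}\,x\subseteq\mathrm{supp}\,z\cup N$.

Put $f(\pi\cdot z)=\pi\cdot x$ for all $\pi$ that fix $N$ pointwise. This is well defined because $z$ lies in a frame, and it covers the elements of the orbit that are fresh for $N$. Send the remaining elements to one fixed renamed copy of $x$ whose support avoids the range of $o$. Then $f$ is finitely supported, the range of $o$ is fresh for it, and $fc=\chi$. If $N$ is empty, there are no remaining elements and $f$ is equivariant.

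(ii) Open a value of $c$ with atoms outside $N$, obtaining $z$. The corresponding values of $fc$ and $gc$ agree exactly when $fz=gz$. The elements of this orbit that are fresh for $N$ are the $\pi\cdot z$ with $\pi$ fixing $N$ pointwise. Such a $\pi$ commutes with $f$ and $g$.

(iii) The space $K$ has countably many clopen sets. Enumerate the names, and choose successively finer finite partitions of $K$ into non-empty clopen cells, each of one sort. Arrange that every clopen set is eventually a union of cells, and that the scopes of the first $n$ names are unions of cells of the $n$th partition.

For a cell $U$ of the $n$th partition, let $E_U$ consist of those of the first $n$ names whose scope contains $U$. Let $T_n$ be the sum of the $\mathbb A^{(E_U)}$. Let $c_n$ have the inclusion $E_U\subseteq\Omega$ as its value on $U$, and let $p_n$ be restriction. Part (i) applies to any given filling once $n$ is large. ∎

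The next lemma builds a morphism from compatible finite approximations.

**Lemma 3.4.** *Let $(\varphi_n)$ and $(\psi_n)$ be sequences of charts of $\mathcal A$ and $\mathcal B$, with the same frames and the same maps $p_n$. Suppose that $(\varphi_n)$ is exhaustive, and that every orbit met by $\psi_n$ is met by $\varphi_n$. Then there is a unique morphism $\gamma:\mathcal A\to\mathcal B$ with $\gamma\varphi_n=\psi_n$ for all $n$.*

*Proof.* We first draw two consequences from exhaustiveness.

Distinct positions $l,l'$ of $\mathcal A$ are separated by a filling in $2$, say $f\varphi_n$. Then $\varphi_n(l)$ and $\varphi_n(l')$ lie in different orbits. Otherwise one would be a renaming of the other, and $f$ would give both the same value.

Also, each $\omega\in\Omega_l$ is used by some $\varphi_n(l)$. Indeed, some filling in $\mathbb A+1$ uses $\omega$ throughout its scope, and maps introduce no names.

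Now let $k$ be a position of $\mathcal B$, and put

$$C_n=\{\,l\mid \varphi_n(l)\text{ and }\psi_n(k)\text{ lie in the same orbit}\,\}.$$

These sets are non-empty, clopen and decreasing. By compactness and the first consequence they have exactly one common point $h(k)$, and they form a neighbourhood base of it. If $\psi_n(k')=\psi_n(k)$, then $h(k')\in C_n$. So $h$ is continuous. It preserves sorts because each orbit has one sort.

The values $\varphi_n(h(k))$ and $\psi_n(k)$ are injections with the same domain. Hence a unique bijection between their ranges takes the first to the second. Applying $p_n$ shows that the bijection for $n+1$ extends the one for $n$. By the second consequence, their union is an injection $j_k:\Omega_{h(k)}\to\Omega'_k$. The value $j_k(\omega)$ is locally constant in $k$, because $\psi_n$ and $\varphi_n\circ h$ are.

This defines $\gamma$. Both $h$ and the $j_k$ were forced by the equations $\gamma\varphi_n=\psi_n$. ∎

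In particular, a morphism is determined by its action on fillings.

## 4. Specifying Term Formers by Axioms

We now forget about templates. We think of $FX$ as the alpha-equated terms that can be built by one constructor from arguments in $X$, and list what we expect of $F$.

**Definition 4.1 (Term Formers).** A *term former* assigns a nominal set $FX$ to each sorted nominal set $X$, and a function $Ff:FX\to FY$ to each map $f:X\to Y$, subject to the following axioms.

- **(A1) Mapping.** $F$ preserves identities and composition.
- **(A2) Permutations.** $\pi\cdot u=F(x\mapsto\pi\cdot x)\,u$.
- **(A3) Freshness.** If a finite set $S$ is fresh for $u$, and $f$ and $g$ agree on all elements fresh for $S$, then $Ff\,u=Fg\,u$.
- **(A4) Size.** Every $u\in FX$ comes from $FY$ for some $Y\subseteq X$ that is a union of finitely many orbits. For such $Y$ the set $FY$ is countable.
- **(A5) Lifting.** $F$ takes equivariant surjections to surjections. Moreover, let $f,g$ be equivariant with $Ff\,u=Fg\,v$, and let $P=\{(x,y)\mid fx=gy\}$. Then some $w\in FP$ is taken to $u$ and $v$ by the two projections.

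Axiom (A1) says that functions with parameters, such as substitutions, can be pushed through the constructor. It excludes constructs with side-conditions that a map can destroy, such as linear lambda-abstraction.

Axiom (A2) says that all free atoms enter through the arguments. A constructor that stores free atoms, such as the one for variables, is obtained by instantiating an argument with $\mathbb A$. Axiom (A3) is the variable convention: atoms that are fresh for a term may be assumed fresh for its arguments.

The second half of (A5) is preservation of weak pullbacks. It is the central condition on the *bounded natural functors* of Isabelle's datatype package [18], where it makes the lifting of relations compositional. For ordinary sets the first half is automatic.

We note two consequences. By (A1) and (A2), $Ff$ commutes with every permutation that commutes with $f$. So $Ff$ is supported by $\mathrm{supp}\,f$. By (A5) with $f=g$, the functor $F$ takes equivariant injections to injections.

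A transformation between term formers is *natural* if it commutes with all maps. By (A2) it is then equivariant.

**Lemma 4.2.** *Every countable sum of functors $\mathcal A/G$ is a term former.*

*Proof.* It suffices to treat one summand. Axioms (A1) and (A2) are inherited from $X\langle\Omega\rangle$. For (A3), open a filling with atoms outside $S\cup\mathrm{supp}\,f\cup\mathrm{supp}\,g$. The resulting bodies are fresh for $S$. Axiom (A4) holds because a filling has finitely many values, $\Omega$ is countable, and $K$ has countably many clopen sets.

To lift a filling along an equivariant surjection, open each value at the names it uses, choose a preimage, and put the same names back. Finally, suppose $f\varphi$ and $g\psi$ lie in the same orbit, say $f\varphi=\gamma g\psi=g\gamma\psi$. Then the pair $\langle\varphi,\gamma\psi\rangle$ is a filling in $P$, and its orbit is the required $w$. ∎

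Our main result is the converse, together with its uniqueness.

**Theorem 4.3 (Representation).**

*(i) Every term former is naturally isomorphic to a countable sum $\coprod_s\mathcal A_s/G_s$ with closed groups $G_s$.*

*(ii) Every natural transformation $\mathcal A/G\to\mathcal B/H$ is induced by a morphism $\mathcal A\to\mathcal B$.*

*(iii) If $G$ and $H$ are closed, then every natural isomorphism $\mathcal A/G\to\mathcal B/H$ is induced by an isomorphism $\gamma$ with $\gamma G\gamma^{-1}=H$. Consequently the family in (i) is unique up to reindexing and isomorphism.*

## 5. Establishing the Representation

Throughout this section $F$ is a term former. The proof has two stages. We first remove the free atoms, which reduces $F$ to its closed elements over frames. We then assemble those elements into a template by a Fraïssé construction.

### Removing free atoms

For a finite set $N$ of atoms, choose a bijection $e$ from $N$ to a set $\Omega$ of names, and put $X^N=X\langle\Omega\rangle$. There are two injections $X\to X^N$:

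$$\mathit{cl}\,x=x[e],\qquad\qquad \mathit{vac}\,x=x[\varnothing].$$

The first is supported by $N$ and the second is equivariant. They agree on elements fresh for $N$. An equivariant $p:X\to Y$ induces $p^N:X^N\to Y^N$, which commutes with both.

**Lemma 5.1.** *If $N$ supports $u\in FX$, then $F\mathit{cl}\,u$ is closed.*

*Proof.* The element $t=F\mathit{cl}\,u$ is supported by $N$. Let $a\in N$ and $b\notin N$. If $b$ is fresh for $x$, then neither $a$ nor $b$ is free in $\mathit{cl}\,x$. So the maps $x\mapsto(a\,b)\cdot\mathit{cl}\,x$ and $\mathit{cl}$ agree on all such $x$.

Since $b$ is fresh for $u$, axioms (A1)–(A3) give $(a\,b)\cdot t=t$. As $b$ is fresh for $t$, so is $a$. ∎

**Lemma 5.2.** *Every $u\in FX$ equals $Ff\,t$ for a frame $T$, a closed $t\in FT$ and a map $f:T\to X$.*

*Proof.* By (A4) and the first half of (A5), we have $u=Fq\,u'$ for a frame $T_0$, an equivariant $q:T_0\to X$ and some $u'\in FT_0$. Let $N=\mathrm{supp}\,u'$. Then $T=T_0^N$ is a frame, and $t=F\mathit{cl}\,u'$ is closed.

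The map $\mathit{cl}$ has a finitely supported left inverse $r$: invert $\mathit{cl}$ on its image, and use one fixed element of each sort elsewhere. Take $f=q\circ r$. ∎

**Lemma 5.3 (Amalgamation).** *Let $T,T'$ be frames, and let $t\in FT$ and $t'\in FT'$ be closed. Suppose $Ff\,t=Ff'\,t'$, where the maps $f,f'$ into $X$ are supported by the finite set $N$. Then there are a frame $P$, a closed $w\in FP$ and equivariant maps $p:P\to T$ and $p':P\to T'$ such that*

$$Fp\,w=t,\qquad Fp'\,w=t',$$

*and $f\circ p$ agrees with $f'\circ p'$ on all elements fresh for $N$.*

*Proof.* In each orbit of $T$ choose an element $z$ fresh for $N$. The support of $\mathit{cl}(fz)$ is contained in that of $z$. So $g(\pi\cdot z)=\pi\cdot\mathit{cl}(fz)$ defines an equivariant map $g:T\to X^N$. It agrees with $\mathit{cl}\circ f$ on all elements fresh for $N$. Define $g'$ from $f'$ in the same way. By (A3),

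$$Fg\,t=F\mathit{cl}\,(Ff\,t)=F\mathit{cl}\,(Ff'\,t')=Fg'\,t'.$$

Let $P\subseteq T\times T'$ be the pullback of $g$ and $g'$, with projections $p,p'$. It is a frame. Since $\mathit{cl}$ is injective, $f\circ p$ and $f'\circ p'$ agree on the elements fresh for $N$. Axiom (A5) gives $w_0\in FP$ with projections $t$ and $t'$.

It remains to find a closed such element. Let $M=\mathrm{supp}\,w_0$, and from now on form $\mathit{cl}$ and $\mathit{vac}$ with respect to $M$. The element $w_1=F\mathit{cl}\,w_0$ of $F(P^M)$ is closed by Lemma 5.1. By (A3),

$$F(p^M)\,w_1=F\mathit{cl}\,t=F\mathit{vac}\,t .$$

Apply (A5) to $p^M$ and $\mathit{vac}$. It shows that $w_1$ comes from $FU$, where $U\subseteq P^M$ consists of the elements whose first component uses no name. Repeat the argument with $t'$ and the restriction of $p'^M$ to $U$. It shows that $w_1$ comes from the subset in which neither component uses a name. That subset is the image of $\mathit{vac}:P\to P^M$.

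Thus $w_1=F\mathit{vac}\,w$ for some $w\in FP$. Since $F\mathit{vac}$ is an equivariant injection, $w$ is closed. Moreover $F\mathit{vac}\,(Fp\,w)=F(p^M)\,w_1=F\mathit{vac}\,t$, so $Fp\,w=t$. In the same way $Fp'\,w=t'$. ∎

### Covers

The *shape* of $u\in FX$ is its image in $F1$. Shapes are closed by (A2), and there are countably many by (A4). A natural transformation $\theta:\mathcal A\to F$ takes all fillings to elements of one shape, because $\mathcal A1$ is a singleton.

We call $\theta$ a *cover* if it has the following lifting property:

> Let $p:T\to T'$ be an equivariant map of frames, $t\in FT$ a closed element, and $\psi$ a chart in $T'$ with $\theta\psi=Fp\,t$. Then there is a chart $\varphi$ in $T$ with $p\varphi=\psi$ and $\theta\varphi=t$.

The quotient map $\mathcal A\to\mathcal A/G$ is a cover. Indeed, a closed $t$ is the orbit of a chart $\chi$. The hypothesis says $\psi=\gamma p\chi$ for some $\gamma\in G$, and we can take $\varphi=\gamma\chi$.

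**Lemma 5.4.** *For every $s\in F1$ there are a template $\mathcal A$ and a cover $\theta:\mathcal A\to F$ of shape $s$.*

*Proof.* An *object* is a pair $(T,t)$ of a frame and a closed $t\in FT$. An *arrow* $(T,t)\to(T',t')$ is an equivariant map that takes $t$ to $t'$. By Lemma 5.3 with $N=\varnothing$, any two arrows with the same target can be completed to a commuting square.

Call $(T,t)$ *tight* if $t$ does not come from a proper equivariant subset of $T$. Every object contains a tight one, since there are finitely many orbits and $F$ preserves equivariant injections. Every arrow into a tight object is surjective.

We construct tight objects and arrows

$$(1,s)\supseteq(T_0,t_0)\xleftarrow{\,p_0\,}(T_1,t_1)\xleftarrow{\,p_1\,}\cdots$$

with the following property:

> $(*)$ For every arrow $a:(T,t)\to(T_m,t_m)$ there are $n\ge m$ and an arrow $b:(T_n,t_n)\to(T,t)$ such that $a\circ b$ is the composite $T_n\to T_m$ of the sequence.

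Up to isomorphism there are only countably many arrows into each object. We can therefore schedule the tasks $a$ so that each is treated at some stage $n\ge m$. At that stage we complete $a$ and the composite $T_n\to T_m$ to a square. We let $(T_{n+1},t_{n+1})$ be a tight object inside its new corner. This ensures $(*)$.

*The template.* Let $K$ be the space of sequences $(O_n)$, where $O_n$ is an orbit of $T_n$ and $p_nO_{n+1}=O_n$. It is an inverse limit of finite sets, and a sequence has the sort of $O_0$. Since the $p_n$ are surjective, every orbit occurs in some position.

By induction on $n$, identify each orbit $O$ of $T_n$ with a set $\mathbb A^{(E_O)}$. Do this so that $E_O$ contains the index set of the image of $O$ in $T_{n-1}$, the map $p_{n-1}$ is restriction, and all other indices in $E_O$ are new symbols. Let $\Omega$ be the union of all $E_O$. The scope of a name is the set of positions passing through the orbit at which it was introduced.

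Let $c_n$ send the position $(O_i)$ to the inclusion $E_{O_n}\subseteq\Omega$, in the orbit $O_n$. This is a sequence of simple charts. Any filling is constant on the fibres of $c_n$, and uses only names introduced by stage $n$, once $n$ is large. So the sequence is exhaustive by Lemma 3.3(i).

*The transformation.* Put

$$\theta(fc_n)=Ff\,t_n .$$

To see that this is well defined, take two representations of one filling. Using the $p_i$, we may assume they have the same $n$. If $fc_n=gc_n$, then Lemma 3.3(ii) and (A3) give $Ff\,t_n=Fg\,t_n$. Clearly $\theta$ is natural and has shape $s$.

*The lifting property.* Let $p$, $t$ and $\psi$ be given. By Lemma 3.3(i), $\psi=gc_m$ for some $m$ and some equivariant $g$. Then $Fg\,t_m=Fp\,t$. So there are an object $(P,w)$ and arrows $a$ to $(T_m,t_m)$ and $a'$ to $(T,t)$ with $g\circ a=p\circ a'$.

Choose $b:(T_n,t_n)\to(P,w)$ by $(*)$, and put $\varphi=a'bc_n$. Then $p\varphi=gabc_n=gc_m=\psi$ and $\theta\varphi=F(a'\circ b)\,t_n=t$. ∎

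The next lemma shows that every identification made by $F$ is caused by a symmetry of the whole template.

**Lemma 5.5.** *Let $\theta:\mathcal A\to F$ and $\theta':\mathcal B\to F$ be covers, and let $\varphi,\psi$ be fillings with $\theta\varphi=\theta'\psi$. Then there is an isomorphism $\gamma:\mathcal A\to\mathcal B$ with $\gamma\varphi=\psi$ and $\theta'\circ\gamma=\theta$.*

*Proof.* Write $\varphi=fc$ and $\psi=f'c'$ with charts $c,c'$. Apply Lemma 5.3 to the closed elements $\theta c$ and $\theta'c'$, obtaining $P,w,p,p'$. The two lifting properties give charts $\varphi_0,\psi_0$ in $T_0=P$ with

$$p\varphi_0=c,\qquad p'\psi_0=c',\qquad\theta\varphi_0=w=\theta'\psi_0 .$$

Then $\varphi=fp\varphi_0$. By Lemma 3.3(ii) we also have $\psi=f'p'\psi_0=fp\psi_0$.

Suppose we have charts $\varphi_n,\psi_n$ in $T_n$ with $\theta\varphi_n=\theta'\psi_n$. Given any chart $d$ of $\mathcal A$ in a frame $T$, put

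$$T_{n+1}=T_n\times T,\qquad\varphi_{n+1}=\langle\varphi_n,d\rangle,$$

and let $p_n$ be the first projection. The lifting property of $\theta'$ gives $\psi_{n+1}$ with $p_n\psi_{n+1}=\psi_n$ and $\theta'\psi_{n+1}=\theta\varphi_{n+1}$.

The same step works with $\mathcal A$ and $\mathcal B$ exchanged. We alternate between the two, letting $d$ run through the sequences of Lemma 3.3(iii). Both $(\varphi_n)$ and $(\psi_n)$ are then exhaustive.

The charts $\varphi_n$ and $\psi_n$ meet the same orbits. For let $U$ be the union of the orbits met by $\varphi_n$. Then $\theta'\psi_n=\theta\varphi_n$ comes from a closed element of $FU$. The lifting property of $\theta'$, applied to the inclusion of $U$, shows that $\psi_n$ is a chart in $U$. The converse is symmetric.

Lemma 3.4 now gives morphisms in both directions, and its uniqueness part makes them mutually inverse. So there is an isomorphism $\gamma$ with $\gamma\varphi_n=\psi_n$ for all $n$. Hence $\gamma\varphi=fp\psi_0=\psi$. Finally, every filling of $\mathcal A$ has the form $g\varphi_n$, and

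$$\theta'(\gamma g\varphi_n)=Fg\,(\theta'\psi_n)=Fg\,(\theta\varphi_n)=\theta(g\varphi_n).\qquad∎$$

*Proof of Theorem 4.3.* (i) For each shape $s$, take a cover $\theta_s:\mathcal A_s\to F$ from Lemma 5.4. Let $G_s$ be the group of symmetries $\gamma$ with $\theta_s\circ\gamma=\theta_s$. It is closed by its definition. By Lemma 5.5, two fillings have the same image exactly when they lie in one $G_s$-orbit.

Let $u$ have shape $s$, and write $u=Ff\,t$ as in Lemma 5.2. Then $t$ has shape $s$. The lifting property for $T\to1$ gives a chart $c$ with $\theta_sc=t$, so $u=\theta_s(fc)$. Thus $\theta_s$ identifies $\mathcal A_s/G_s$ with the part of $F$ of shape $s$.

(ii) Let $\theta:\mathcal A\to\mathcal B/H$ be the given transformation precomposed with the quotient map, and let $q:\mathcal B\to\mathcal B/H$ be the other quotient map. Take an exhaustive sequence $(c_n)$ of simple charts of $\mathcal A$.

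Starting from the unique chart of $\mathcal B$ in $1$, the lifting property of $q$ yields a sequence $(\psi_n)$ in the same frames with $q\psi_n=\theta c_n$. Lemma 3.4 gives $\gamma$ with $\gamma c_n=\psi_n$. Then $q\circ\gamma$ and $\theta$ agree on all $c_n$, and so on all fillings.

(iii) If the transformation is an isomorphism, then $\theta$ is a cover too. Lemma 5.5, applied to the fillings in $1$, gives an isomorphism $\gamma$ with $q\circ\gamma=\theta$. Since the groups are closed, $G$ consists of all symmetries that preserve $\theta$, and $H$ of all that preserve $q$. Hence $\gamma G\gamma^{-1}=H$.

A natural isomorphism between two sums matches their summands, because the summands are determined by the shapes. ∎

The theorem also says something about datatypes without binders.

**Corollary 5.6.** *Let $H$ be a finitary functor on ordinary sets that preserves weak pullbacks and takes finite sets to countable sets. Then $H$ is a countable sum of functors $X\mapsto C(K,X)/G$. Here $K$ is compact, metrisable and zero-dimensional, $C(K,X)$ is the set of locally constant functions, and $G$ is a group of homeomorphisms.*

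*Proof.* For nominal $X$, let permutations act on $HX$ as in (A2). Since $H$ is finitary and preserves injections and intersections, each $u\in HX$ comes from a least finite subset of $X$. Hence $u$ is finitely supported. This subset depends equivariantly on $u$, so atoms fresh for $u$ are fresh for all its members. That gives (A3), and the other axioms are immediate.

Apply Theorem 4.3 and restrict to sets with trivial action. Fillings in such sets use no names. ∎

## 6. Binding Modes and Alpha-Equivalence

We return to the setting of [19, Section 3], where a mode is an equivalence relation on pairs of a binder and a body. Let $B$ be a countable nominal set of binders, for example the lists or the finite sets of atoms.

**Definition 6.1 (Binding Modes).** A *binding mode* on $B$ gives for every nominal set $X$ an equivariant equivalence relation on $B\times X$. Its classes $[b].x$ must satisfy:

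- **(M1)** $\mathrm{supp}\,([b].x)=\mathrm{supp}\,x-\mathrm{supp}\,b$.
- **(M2)** If $[b].x=[c].y$, and the atoms of $b$ and $c$ are fresh for the map $f$, then $[b].fx=[c].fy$.
- **(M3)** If $f,g$ are equivariant and $[b].fx=[c].gy$, then there are $d,x',y'$ with $[b].x=[d].x'$, $[c].y=[d].y'$ and $fx'=gy'$.

Condition (M1) is the test that Urban and Kaliszyk apply to their three modes. Condition (M2) is what capture-avoiding substitution needs. Condition (M3) says that abstractions which agree on a part of their bodies can be written with a common binder, so that these parts coincide.

**Theorem 6.2 (Classification of Modes).** *The binding modes on $B$ are exactly the relations obtained as follows. Partition $B$ into equivariant classes. For each class choose a countable set $\Omega$, a permutation group $G$ on $\Omega$ that is closed under pointwise limits, and injections $\iota_b:\mathrm{supp}\,b\to\Omega$ for the binders $b$ of the class, such that*

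*(a) $\iota_{\pi\cdot b}\circ\pi\in G\iota_b$ for all $\pi$, and*

*(b) every finite subset of $\Omega$ is moved by some member of $G$ into the range of some $\iota_b$.*

*Then $[b].x=[c].y$ holds if and only if $b$ and $c$ lie in the same class and there is a permutation $\pi$ such that*

*(i) $\mathrm{supp}\,x-\mathrm{supp}\,b=\mathrm{supp}\,y-\mathrm{supp}\,c$,*

*(ii) $\pi$ fixes this set pointwise,*

*(iii) $\pi\cdot x=y$, and*

*(iv) for some $g\in G$ we have $\iota_c(\pi a)=g(\iota_b\,a)$ for all $a\in\mathrm{supp}\,x\cap\mathrm{supp}\,b$.*

*The mode determines the classes, and it determines the permutation groups up to isomorphism.*

*Proof.* Conditions (i)–(iv) say precisely that $x[\iota_b]$ and $y[\iota_c]$ lie in one $G$-orbit of $X\langle\Omega\rangle$.

Suppose the data are given. Send $(b,x)$ to the class of $b$ and the orbit of $x[\iota_b]$. This function is equivariant by (a). It is onto the sum of the sets $X\langle\Omega\rangle/G$: use (b) to move the used names into the range of some $\iota_b$, use (a) to make $b$ fresh, and open. Now (M1) and (M2) follow from Section 2, and (M3) follows from Lemma 4.2.

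Conversely, given a mode, let $FX$ be its set of classes. By (M1), the binder of a class can be chosen fresh for any finite set. Put $Ff([b].x)=[b].fx$ with $b$ fresh for $f$. This is well defined by (M2).

Axioms (A1) and (A2) follow by choosing $b$ fresh for the maps involved. For (A3), choose $b$ fresh for $S$ as well; then $x$ is fresh for $S$ by (M1). Axiom (A4) and the first half of (A5) are clear, and the second half is (M3). So Theorem 4.3 applies. We partition the binders according to the shape of $[b].x$, which does not depend on $x$.

Each template has exactly one position. It has at least one, since $[b].a$ is not closed when $a$ is fresh for $b$. It has at most one, since every element of $F2$ is the image of a shape under a constant map, whereas two positions would allow a non-constant filling.

Let $\Omega$ be the set of names in scope at this position. A symmetry is just a permutation of $\Omega$. Fillings by tuples of names show that a group is closed in our sense exactly when it is closed under pointwise limits.

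Let $\bar a$ be a tuple enumerating $\mathrm{supp}\,b$. The closed element $[b].\bar a$ corresponds to the orbit of $\bar a[\iota_b]$ for some injection $\iota_b$. For any body $x$, the construction in Lemma 3.3(i) gives a map $f$ with $f\bar a=x$ for which $\bar a$ is fresh. By naturality, $[b].x$ corresponds to the orbit of $x[\iota_b]$.

Condition (a) holds because $[b].\bar a$ is closed. Condition (b) holds because the orbit of any tuple of names corresponds to some $[b].x$. Uniqueness is Theorem 4.3(iii). ∎

Conditions (i)–(iii) are those shared by the three definitions of [19]. The theorem shows that there was no choice about them, and that set+ is the coarsest mode. There is much choice about (iv). On repetition-free lists, for instance, every sequence of subgroups $G_n\le S_n$ gives a mode. In the two situations that motivated the set modes, however, few possibilities remain.

**Corollary 6.3.** *The binding modes on finite sets of atoms correspond bijectively to the equivalence relations $\sim$ on $\mathbb N$. Two abstractions are equal exactly when they are equal in mode set+ and the sizes of their binders are related by $\sim$. The modes set and set+ are the two extremes.*

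*Proof.* An equivariant partition of the finite sets is an equivalence relation on their sizes. By (a), every permutation of the range of $\iota_b$ is induced by a member of $G$. By (b), $G$ is therefore transitive on tuples of distinct names of each length. So condition (iv) is void.

Conversely, given a class of sizes, let the cardinality of $\Omega$ be its supremum and take $G=\mathrm{Sym}(\Omega)$. ∎

For lists we use a theorem of Cameron [4], in its standard form for closed groups. *Let a closed permutation group on a countably infinite set be transitive on the $n$-element subsets for every $n$. Then, after identifying the set with $\mathbb Q$, it is the automorphism group of the linear order, of the betweenness relation, of the circular order or of the separation relation, or it is the full symmetric group.*

A mode on lists *ignores vacuous binders* if deleting from the binder an atom that is fresh for the body never changes an abstraction.

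**Corollary 6.4.** *Exactly five binding modes on repetition-free lists ignore vacuous binders. Each requires (i)–(iii) and compares the lists of non-vacuous binders after applying $\pi$ to the first. The lists must agree, respectively,*

1. *exactly,*
2. *up to reversal,*
3. *up to rotation,*
4. *up to rotation and reversal, or*
5. *up to any reordering, which is the mode set+.*

*Proof.* All binders have the same shape, so there is one group $G$, and $\Omega$ is infinite. Let $O_n$ be the orbit of tuples that corresponds to $[a_1,\dots,a_n].(a_1,\dots,a_n)$.

Any tuple of $n$ distinct names corresponds to a closed abstraction whose body is a tuple. After deleting vacuous binders, that body is a reordering of the binder. So every $n$-element set of names has an enumeration in $O_n$, and Cameron's theorem applies.

Deleting vacuous binders also shows that every subsequence of length $n$ of a tuple in $O_m$ lies in $O_n$. A sufficiently long tuple of distinct rationals has a monotone subsequence of length $n$. Hence $O_n$ contains a monotone tuple.

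By (iv), the mode is determined by the reorderings that preserve $O_n$. For Cameron's five groups these are the five kinds listed. Conversely, each of the five groups satisfies (a) and (b) if all $\iota_b$ are increasing, and the resulting mode ignores vacuous binders. The five modes differ on lists of length four. ∎

Modes 2–4 identify the lists $[a,b]$ and $[b,a]$, but distinguish $[a,b,c,d]$ from $[b,a,c,d]$. They are therefore incompatible with appending binders, which is how the binding functions of [19] are built. This leaves one ordered companion of set+, namely the mode given by $\mathrm{Aut}(\mathbb Q,<)$.

## 7. Translations between Binding Mechanisms

Urban and Kaliszyk expect that nameless representations would need filtering predicates in order to express the set modes [19, Section 8]. We show that no predicate is enough if the representation has to commute with maps on bodies.

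Call a functor *nameless* if it is a sum of finite templates, with no quotient. Single abstraction distributes over sums and finite products. So every datatype built from its arguments by sums, products, single binders and recursion is nameless. Representing $F$ by such a datatype and a predicate means giving a natural injection of $F$ into it.

**Theorem 7.1.** *A term former $\coprod_s\mathcal A_s/G_s$ has a natural injection into a nameless functor if and only if all $\mathcal A_s$ are finite and all $G_s$ are trivial. Moreover, the mode set+ has no natural injection into any term former whose positions each have finitely many names in scope.*

*Proof.* The condition is clearly sufficient. For necessity, a summand $\mathcal A/G$ is sent into a single finite template $\mathcal B$. By Theorem 4.3(ii) the injection is induced by a morphism $\gamma=(h,j)$.

Let $g\in G$ and let $\varphi$ be a filling. Since $\gamma g\varphi=\gamma\varphi$, we have $\gamma\langle\varphi,g\varphi\rangle=\gamma\langle\varphi,\varphi\rangle$. By injectivity, $\langle\varphi,g\varphi\rangle$ lies in the orbit of $\langle\varphi,\varphi\rangle$. So its two components are equal, and $G$ is trivial.

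Thus $\gamma$ is injective on fillings. If $h$ missed a position, its finite image would miss a clopen neighbourhood of that position. Two fillings in $2$ that differ only there would then be identified. So $h$ is onto, and the injections $j_k$ show that $\mathcal A$ is finite.

A morphism from the template of set+ injects $\mathbb N$ into the names in scope at every position of its target. Under the stated hypothesis the target can have no positions. The transformation then forgets the body. ∎

One can of course choose canonical type-schemes by numbering the bound variables in order of first occurrence. The theorem says that every such convention has to renumber after some operations on the body.

The same section of [19] suggests, without proof, that list-mode specifications and Pottier's Cαml [16] can be translated into each other. By the *core of Cαml* we mean finite, possibly recursive, systems of expression types and pattern types

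$$e::=X_i\mid 1\mid e+e\mid e\times e\mid \mathsf{atom}\mid\langle p\rangle,\qquad p::=1\mid p+p\mid p\times p\mid\mathsf{atom}\mid\mathsf{inner}\ e\mid\mathsf{outer}\ e .$$

The $X_i$ are type parameters. An abstraction $\langle p\rangle$ binds the atoms of its pattern, in list mode, in the subexpressions marked $\mathsf{inner}$.

Consider the following constructor, where $xs$ and $ys$ are lists of atoms. It is legal in [19], since shallow binders may occur in several clauses.

$$\mathit{Over}\ \ xs\ \ ys\ \ r{::}X_1\ \ s{::}X_2\ \ t{::}X_3\qquad \textbf{binds}\ xs\ \textbf{in}\ r,\ \ \textbf{binds}\ ys\ \textbf{in}\ s,\ \ \textbf{binds}\ xs\ ys\ \textbf{in}\ t$$

**Theorem 7.2.** *There is no equivariant natural isomorphism between the type defined by $\mathit{Over}$ and a type in the core of Cαml.*

*Proof.* The type of $\mathit{Over}$ is a sum of finite templates, one for each choice of lengths and equalities among the entries of $xs$ and $ys$. Each has one position of each sort. The numbers $(m,n,l)$ of names in scope at these positions satisfy $l\le m+n$, and $(N,N,2N)$ occurs for every $N$.

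Suppose a core type is isomorphic to it. A *skeleton* is a value of that type with all parameters instantiated by $1$. We call the occurrences of parameters *holes*. All skeletons must be closed. So none has an atom in expression position, since such an atom could be replaced by a free one.

The type is therefore a sum of finite templates, one for each skeleton. Their positions are the holes and their names are the bound atoms, renamed apart. By Theorem 4.3(iii), every skeleton has exactly one hole of each sort, and the same triples $(m,n,l)$ occur.

Take a skeleton with triple $(N,N,2N)$. The *reach* of an abstraction is the set of holes in its scope. The abstractions that reach hole 3 are nested, and an outer one reaches every hole inside an inner one. Their reaches thus form a chain. Those with reach other than $\{3\}$ all reach hole 1 or all reach hole 2, so together they bind at most $N$ names. Hence abstractions with reach $\{3\}$ bind at least $N$ names.

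Let $v$ be the largest subexpression that contains hole 3 and no other hole. Let $\beta$ be the nearest abstraction properly containing $v$, if there is one. Then $\beta$ contains another hole, so no abstraction above it has reach $\{3\}$. One of the following therefore holds:

- at least $N/2$ names in scope at hole 3 are bound inside $v$, or
- $\beta$ has reach $\{3\}$ and its pattern binds at least $N/2$ names.

Classify $v$ by its type. Classify the pattern of $\beta$ by its type, together with the types, markers and sets of holes of those of its marked subexpressions that contain holes. There are finitely many kinds, and $N$ is arbitrary. So one kind occurs in the respective case with unboundedly many names.

In one skeleton of that kind, replace $v$, or the pattern of $\beta$, by one of the same kind with many more names. In the second case keep the marked subexpressions that contain holes. This leaves $m$ and $n$ unchanged and makes $l>m+n$, a contradiction. ∎

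This concerns exact, polymorphic translations. It does not exclude an encoding with an additional well-formedness predicate.

## 8. Recursion and Strong Induction

All term formers support the usual reasoning infrastructure. The argument is the standard one for initial algebras [10, 14]. We include it to show that infinite templates cause no difficulty.

**Proposition 8.1.** *Let $F$ be a term former with two arguments, and let $X$ be a nominal set. There are a nominal set $D$ and an equivariant bijection $C:F(X,D)\to D$ with the following properties, where $[\varphi]$ is the orbit of a filling.*

*(i) The support of $C[\varphi]$ is the set of free atoms of $\varphi$.*

*(ii) For every map $h:F(X,R)\to R$ there is a unique map $r:D\to R$ with $r\circ C=h\circ F(\mathrm{id},r)$.*

*(iii) Let $c,d$ range over a nominal set. To prove $P(c,t)$ for all $c$ and all $t\in D$, it suffices to prove $P(c,C[\varphi])$ whenever $\varphi$ is opened with atoms fresh for $\varphi$ and $c$, assuming $P(d,y)$ for all $d$ and all resulting recursive arguments $y$.*

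*Proof.* Put $D_0=\varnothing$ and $D_{n+1}=F(X,D_n)$. These sets form a chain, since $F$ preserves equivariant injections. Let $D$ be its union. A filling has finitely many values, so $F(X,D)$ is the union of the $F(X,D_n)$. This gives $C$ and (i).

For (ii), start with the empty map and put $r_{n+1}=h\circ F(\mathrm{id},r_n)$. By induction, these maps are supported by $\mathrm{supp}\,h$, extend one another, and agree with every solution. Their union is $r$.

For (iii), use induction on $n$ with $t\in D_n$. A suitable opening exists because a filling uses finitely many names. The recursive arguments lie in the previous stage. ∎

## 9. Related Work

The three modes, the test (M1) and the questions treated in Sections 6 and 7 come from Urban and Kaliszyk [19]. Their definitions build on work of Pitts. Ott [17], Cαml [16] and Unbound [20] are other languages for specifying binders, and Clouston [7] studies generalised name abstractions on nominal sets. Finite templates with trivial groups are the binding signatures of Fiore, Plotkin and Turi [9]. Our sets $X\langle\Omega\rangle$ are a semantic form of the locally nameless representation [6, 15].

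The closest work on the scope of general binders is that of Blanchette et al. [2], implemented by van Brügge, Popescu and Traytel [3]. They describe raw constructors by functors with designated binding variables, define alpha-equivalence by renaming, and derive induction and recursion. They also treat infinite branching and codatatypes, which we do not. Their results give sufficient conditions for a construction to work. Theorem 4.3 starts from the alpha-equated functor alone, recovers its names, scopes and symmetries, and proves them unique. We are not aware of an earlier result of this kind for binders.

The model for our statement is Joyal's characterisation of analytic functors as the finitary set functors that preserve weak *wide* pullbacks [12]. Fiore [8] extends it to presheaves over groupoids. The quotient containers of Abbott et al. [1] likewise describe datatypes by positions and a group, and Theorem 4.3(ii) parallels their description of polymorphic functions. Assuming only binary weak pullbacks admits finite sets and set+, at the price of a topology on positions and infinitely many names.

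The method of Lemmas 5.4 and 5.5 is Fraïssé's. We use it in the projective form of Irwin and Solecki [11] and the categorical form of Kubiś [13]; see also Caramello [5]. Corollary 5.6 is a fairly direct application of that method and may be known, although we know of no reference. What is specific to binding is the reduction in Lemmas 5.1–5.3 and the identification of the limits with scoped templates. The group theory behind Corollary 6.4 is entirely Cameron's.

## 10. Conclusion

We have shown that a term former satisfying (A1)–(A5) is, for each of its shapes, a template modulo a group of symmetries, and that this description is unique for closed groups. The modes list, set and set+ correspond to the trivial groups, the finite symmetric groups and the infinite symmetric group. Unordered `let`s, telescopes and nested finite sets fit the same description.

The result has limits. We work with one sort of atoms and with countable, finitary syntax. The construction of the template is not effective, so it gives no algorithm for alpha-equivalence. The proofs have not been formalised in a theorem prover.

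For an implementation, Theorem 6.2 suggests that separate definitions for the individual modes are unnecessary. One abstraction type, parametrised by permutation groups and by the labellings $\iota_b$, covers every mode that satisfies (M1)–(M3).

## References

[1] M. Abbott, T. Altenkirch, N. Ghani and C. McBride. Constructing polymorphic programs with quotient types. *MPC*, 2004.

[2] J. C. Blanchette, L. Gheri, A. Popescu and D. Traytel. Bindings as bounded natural functors. *Proc. ACM Program. Lang.* 3 (POPL), 2019.

[3] J. van Brügge, A. Popescu and D. Traytel. Animating MRBNFs: truly modular binding-aware datatypes in Isabelle/HOL. *ITP*, 2025.

[4] P. J. Cameron. Transitivity of permutation groups on unordered sets. *Math. Z.* 148, 1976.

[5] O. Caramello. Fraïssé's construction from a topos-theoretic perspective. *Logica Universalis* 8, 2014.

[6] A. Charguéraud. The locally nameless representation. *J. Automated Reasoning* 49, 2012.

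[7] R. Clouston. Generalised name abstraction for nominal sets. *FoSSaCS*, 2013.

[8] M. Fiore. Analytic functors between presheaf categories over groupoids. *Theoret. Comput. Sci.* 546, 2014.

[9] M. Fiore, G. Plotkin and D. Turi. Abstract syntax and variable binding. *LICS*, 1999.

[10] M. J. Gabbay and A. M. Pitts. A new approach to abstract syntax with variable binding. *Formal Aspects of Computing* 13, 2002.

[11] T. Irwin and S. Solecki. Projective Fraïssé limits and the pseudo-arc. *Trans. Amer. Math. Soc.* 358, 2006.

[12] A. Joyal. Foncteurs analytiques et espèces de structures. In *Combinatoire énumérative*, Lecture Notes in Mathematics 1234, 1986.

[13] W. Kubiś. Fraïssé sequences: category-theoretic approach to universal homogeneous structures. *Ann. Pure Appl. Logic* 165, 2014.

[14] A. M. Pitts. *Nominal Sets: Names and Symmetry in Computer Science*. Cambridge University Press, 2013.

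[15] A. M. Pitts. Well-scoped locally nameless representation of syntax. arXiv:2605.08990, 2026.

[16] F. Pottier. An overview of Cαml. *Electron. Notes Theor. Comput. Sci.* 148, 2006.

[17] P. Sewell, F. Zappa Nardelli, S. Owens, G. Peskine, T. Ridge, S. Sarkar and R. Strniša. Ott: effective tool support for the working semanticist. *J. Functional Programming* 20, 2010.

[18] D. Traytel, A. Popescu and J. C. Blanchette. Foundational, compositional (co)datatypes for higher-order logic. *LICS*, 2012.

[19] C. Urban and C. Kaliszyk. General bindings and alpha-equivalence in Nominal Isabelle. *Logical Methods in Computer Science* 8 (2:14), 2012.

[20] S. Weirich, B. Yorgey and T. Sheard. Binders unbound. *ICFP*, 2011.
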